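\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}
\newcommand{\OO}{\mathcal O}
\newcommand{\HH}{\mathcal H}
\newcommand{\X}{\mathcal X}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\head}[1]{\par\vskip 4mm\noindent #1\par\vskip 2mm}
\newcommand{\bib}{\par\vskip 2mm\noindent}

\begin{document}

\noindent WHEN IS THE LOG-DETERMINANT TEST CHI-SQUARE UNIFORMLY IN THE NOISE COVARIANCE? A CHARACTERISATION FOR ANALYTIC REGRESSION MODELS
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\head{ABSTRACT}

For each fixed noise covariance, the log-determinant cost imitates generalised least squares and yields chi-square tests. We determine what remains true when the covariance may be arbitrarily close to singular. The data are i.i.d., the dimensions are fixed, and the regression function is analytic on a compact parameter set. The noise is any invertible linear image of a fixed square integrable vector independent of the input. The log-determinant and generalised least squares statistics are always uniformly equivalent, even without identifiability. For identifiable and regular models, the chi-square limit holds uniformly over bounded covariances, and locally uniformly in the true parameter, if and only if the first two derivatives of the model satisfy an explicit inequality. Necessity rests on a converse of Wilks' theorem: a closed set of Gaussian means whose likelihood ratio has the same chi-square law at every point and every noise level is an affine subspace. Minimal one-hidden-layer tanh perceptrons satisfy the inequality when the support of the input is bounded and has an interior point. In contrast, for regular polynomial models with two parameters and two outputs, the limiting level of the test can be arbitrarily close to one.

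\head{1. INTRODUCTION}

We observe $n$ i.i.d. pairs $(Y_t,Z_t)\in\R^d\times\R^{d'}$ with
\[
Y_t=F_{w^0}(Z_t)+\Sigma\eta_t, \tag{1}
\]
where
\begin{itemize}
\item $w^0$ belongs to a compact set $\W\subset\R^K$;
\item $\eta_t$ is centred, has identity covariance and is independent of $Z_t$;
\item $\Sigma$ is an unknown invertible matrix, so the noise covariance is $\Gamma=\Sigma\Sigma^T$.
\end{itemize}
The law of $(Z_t,\eta_t)$ is fixed, while $w^0$ and $\Sigma$ vary. We write $|\cdot|$ for Euclidean and operator norms, and $\|f\|^2=E|f(Z)|^2$.

\head{1.1. ESTIMATION WITH AN UNKNOWN COVARIANCE}

Put
\[
\Gamma_n(w)=\frac1n\sum_{t=1}^n(Y_t-F_w(Z_t))(Y_t-F_w(Z_t))^T,
\]
\[
U_n(w)=\log\det\Gamma_n(w),\qquad V_n(w)=\tr\left(\Gamma^{-1}\Gamma_n(w)\right),
\]
and let $\hat W_n$ and $W_n^*$ minimise $U_n$ and $V_n$ over $\W$. The second estimator is generalised least squares and requires $\Gamma$. The first goes back to Box and Draper (1965); see also Gallant (1987). Rynkiewicz (2008) showed, with only two moments on the noise, that they have the same normal limit in identifiable regular models. His main example is the multilayer perceptron (MLP).

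That theorem fixes $\Gamma$ and then lets $n$ grow. However, the gain over ordinary least squares can be large only if $\Gamma$ is ill-conditioned, and the simulation in that paper uses a correlation of $0.994$. Linear dependence between responses is also an old concern for the determinant criterion (Box et al. (1973)). So one would like to know whether the sample size needed for the approximations can be chosen independently of $\Gamma$.

\head{1.2. THE LEVEL OF THE TEST}

The statistic for testing the value $w^0$, and hence for building confidence regions, is
\[
T_n=n\Big(U_n(w^0)-\min_{\W}U_n\Big).
\]
In a regular model it tends to $\chi^2_K$ for each $\Gamma$. The cost $U_n$ is invariant, up to a constant, under linear maps of the outputs, which suggests that the convergence is uniform. But the map that whitens the noise also stretches the model, and it can create sharp bends. We find exactly which analytic models escape this effect.

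It is classical that small curvature makes the chi-square approximation accurate (Beale (1960), Bates and Watts (1980)). The closest result known to us is that of Andrews and Mikusheva (2016), who bound the law of a Gaussian minimum distance statistic in terms of curvature in the metric of the covariance. Andrews and Guggenberger (2019) and Ekvall and Bottai (2021) obtain uniform levels, near singular variances and singular information respectively, by using other statistics. Chernoff (1954) and Drton (2009) describe limits at a fixed point through tangent cones.

Our main contribution is the converse direction, which recovers the geometry of the model from the law of the statistic alone. We observe that an exact chi-square law forces the model to carry a uniform measure in the sense of Preiss (1987). We have not found this link, or the resulting characterisation, in the literature.

\paragraph{Organisation of the paper.}
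Section 2 states four theorems. They concern the equivalence of the two costs, the converse of Wilks' theorem, the characterisation, and its consequences for submodels and estimators. Section 3 treats examples. The proofs of the theorems are in the appendix.

\head{2. ASYMPTOTIC PROPERTIES}

\paragraph{Condition of analyticity (A).}
There is a complex neighbourhood of $\W$ to which $w\mapsto F_w(z)$ extends holomorphically for every $z$, with $|F_w(z)|\le m(z)$ and $E\,m(Z)^2<\infty$.

\vskip 2mm
Let $\HH$ be the real $L^2$ space of the law of $Z$. Let $G$ be the centred Gaussian process on $\HH^d$ with $E\,G(x)G(x')=\langle x,x'\rangle$. For $S\subset\HH^d$ and a function $\gamma$ on $S$, put
\[
\Phi_S(\gamma)=\sup_{x\in S}\left(2\gamma(x)-\|x\|^2\right).
\]
We write $F_\W=\{F_w:w\in\W\}$. We denote by $\mathcal L_n(w,\Gamma)$ the law of $\Phi_S(G)$ for $S=\sqrt n\,\Gamma^{-1/2}(F_\W-F_w)$; we shall see that $G$ has a continuous version on these sets. Finally, $T_n^*$ is defined like $T_n$ with $V_n$ in place of $U_n$.

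\paragraph{Theorem 1.}
{\it Assume (A).
\begin{enumerate}
\item There are random variables $\delta_n\in[0,\infty]$, depending only on $(Z_t,\eta_t)_{t\le n}$ and tending to $0$ in probability, such that for all $w^0\in\W$ and all invertible $\Sigma$,
\[
|T_n-T_n^*|\le\delta_n,\qquad n\big(V_n(\hat W_n)-V_n(W_n^*)\big)\le\delta_n .
\]
\item The laws $\mathcal L_n(w,\Gamma)$ form a tight family. The L\'evy distances from the law of $T_n$ to $\mathcal L_n(w^0,\Gamma)$ and to $\mathcal L_n(w^0,\Gamma_n(w^0))$ tend to $0$, the second in probability, uniformly in $w^0\in\W$ and in $\Sigma$.
\end{enumerate}}

No identifiability is needed here, and $\mathcal L_n(w^0,\Gamma_n(w^0))$ approximates the null law without knowledge of $\Gamma$. Whether this law is close to chi-square is a Gaussian question. The key to it is the next theorem, which assumes no smoothness.

\paragraph{Theorem 2.}
{\it Let $S\subset\R^N$ be closed and non-empty, and let $K\ge1$ be an integer. For $s\in S$ and $\sigma>0$, let $X\sim\mathcal N(s,\sigma^2I_N)$. Suppose that
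\[
\sigma^{-2}\left(|X-s|^2-\dist^2(X,S)\right)\sim\chi^2_K\quad\text{for all } s\in S,\ \sigma>0. \tag{2}
\]
Then $S$ is an affine subspace of dimension $K$. The same conclusion holds if $K<N$ and, instead of (2), $\sigma^{-2}\dist^2(X,S)\sim\chi^2_{N-K}$ for all $s\in S$ and $\sigma>0$.}

\vskip 2mm
We write $\dot F_wh$ and $\ddot F_w[h,h]$ for the first two derivatives of $F_w$ in the direction $h\in\R^K$. The information matrix is $I(w,\Gamma)=E\big(\dot F_w(Z)^T\Gamma^{-1}\dot F_w(Z)\big)$.

\paragraph{Conditions of regularity (R).}
An open set $\OO\subset\W$ of $\R^K$ is given, and for every $w\in\OO$:
\begin{enumerate}
\item no other $w'\in\W$ satisfies $\|F_{w'}-F_w\|=0$;
\item the matrix $I(w,I_d)$ is invertible.
\end{enumerate}

From now on, {\it uniformly} means uniformly over $w^0$ in any compact subset of $\OO$ and over all invertible $\Sigma$ with $|\Sigma|\le1$. The eigenvalues of $\Gamma$ are thus bounded above but not below. The intrinsic curvature of the whitened model is
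\[
\kappa(w,\Gamma)=\max_{h\ne0}\ \min_{h'\in\R^K}
\frac{\|\Gamma^{-1/2}(\ddot F_w[h,h]-\dot F_wh')\|}{\|\Gamma^{-1/2}\dot F_wh\|^2}.
\]

\paragraph{Condition of domination (D).}
For every compact $\W_0\subset\OO$ there is a constant $C$ with the following property. For all $w\in\W_0$ and $h\in\R^K$, some $h'\in\R^K$ satisfies
\[
\big\|v^T(\ddot F_w[h,h]-\dot F_wh')\big\|\le C\,|h|\,\big\|v^T\dot F_wh\big\|\qquad\text{for all }v\in\R^d. \tag{3}
\]

In particular, a combination of the outputs that does not move at first order must not move at second order, once the path in the parameter space has been corrected by $h'$. The condition involves neither the noise nor its covariance. Our main result is the following.

\paragraph{Theorem 3.}
{\it Under (A) and (R), the following statements are equivalent:
\begin{itemize}
\item[(i)] $T_n\stackrel{\mathcal D}{\to}\chi^2_K$ uniformly;
\item[(ii)] for every compact $\W_0\subset\OO$, $\kappa(w,\Gamma)$ is bounded over $w\in\W_0$ and positive definite $\Gamma$ with $|\Gamma|\le1$;
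\item[(iii)] condition (D) holds.
\end{itemize}}

Now consider a composite hypothesis $H_0:w^0\in\omega(\W_1)$, where $\W_1\subset\R^q$ is compact, $1\le q<K$, and $\omega:\W_1\to\W$ is continuous. We assume that the submodel $F_{\omega(\cdot)}$ satisfies (A) and (R) with an open set $\OO_1$ such that $\omega(\OO_1)\subset\OO$. Uniformity under $H_0$ refers to compact subsets of $\OO_1$. The test statistic is
\[
T_n^0=n\Big(\min_{\omega(\W_1)}U_n-\min_\W U_n\Big).
\]

\paragraph{Theorem 4.}
{\it Let the full model satisfy (A), (R) and (D).
\begin{enumerate}
\item For a submodel as above, $T_n^0\stackrel{\mathcal D}{\to}\chi^2_{K-q}$ uniformly under $H_0$ if and only if the submodel satisfies (D).
\item If the full model satisfies (D) with $h'=0$, then, uniformly,
\[
\big(nI(w^0,\Gamma)\big)^{1/2}(\hat W_n-w^0)\stackrel{\mathcal D}{\to}\mathcal N(0,I_K),\qquad
\big(nI(w^0,\Gamma)\big)^{1/2}(\hat W_n-W_n^*)\stackrel{P}{\to}0 .
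\]
\end{enumerate}}

\head{3. EXAMPLES}

\head{3.1. THE MULTILAYER PERCEPTRON}

\paragraph{The model.}
With $\tilde z=(z,1)$, $\theta_j=(a_j,c_j)$ and $b_j\in\R^d$, let
\[
F_w(z)=b_0+\sum_{j=1}^Hb_j\tanh(\theta_j^T\tilde z).
\]
Assume that the support of $Z$ is bounded and has an interior point. Let $\OO$ consist of minimal networks, that is, $b_j\ne0$, $a_j\ne0$ and $\theta_j\ne\pm\theta_l$ for $1\le j\ne l\le H$. As in Rynkiewicz (2008), choose $\W$ so that the symmetries of the network are removed and (R)-1 holds.

\paragraph{Corollary 1.}
{\it This model satisfies (A), (R), and (D) with $h'=0$. Hence $T_n$ is uniformly asymptotically $\chi^2_K$, and the conclusions of Theorem 4-2 hold. The test of an affine restriction, such as the nullity of given weights, is uniformly asymptotically chi-square at the points of $\OO$ satisfying it.}

\paragraph{Proof:}
Condition (A) holds because $\tanh$ is holomorphic and bounded in a strip. Let $s_j,s_j',s_j''$ be $\tanh$ and its derivatives at $\theta_j^T\tilde z$. Fukumizu (1996) proved that, for a minimal network, the functions $1$, $s_j$ and $\tilde z_is_j'$ are linearly independent. Being analytic, they are independent in $\HH$. Write $h=(\beta_0,(\beta_j,\tau_j)_{j\ge1})$, where $\beta_j$ perturbs $b_j$ and $\tau_j$ perturbs $\theta_j$. On each compact subset of $\OO$ there is then a $c>0$ with
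\[
\|v^T\dot F_wh\|\ge c\Big(\sum_{j\ge0}|v^T\beta_j|+\sum_{j\ge1}|v^Tb_j|\,|\tau_j|\Big).
\]
This gives (R)-2. Moreover,
\[
v^T\ddot F_w[h,h]=\sum_{j\ge1}\Big(2(v^T\beta_j)(\tau_j^T\tilde z)s_j'+(v^Tb_j)(\tau_j^T\tilde z)^2s_j''\Big),
\]
so (3) holds with $h'=0$. This form of (3) passes to affine submodels. $\blacksquare$

\head{3.2. MODELS FOR WHICH THE TEST FAILS}

\paragraph{Nonlinear constraints on a mean.}
Suppose that $F_w\in\R^d$ does not depend on $z$, and that (A) and (R) hold. Taking $v$ orthogonal to $\dot F_wh$ in (3) shows that $\ddot F_w[h,h]$ is tangent to the model. The second fundamental form then vanishes, so the model is locally affine. Conversely, a locally affine model has $\kappa=0$. By Theorem 4, a regular analytic hypothesis on a mean vector has a uniformly chi-square test against the unrestricted model only if the hypothesis is locally affine.

\paragraph{A level close to one.}
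Let $Z$ be uniform on $[0,2\pi]$, let $\W$ be the unit disc and, for an integer $p\ge2$, put
\[
F_w(z)=\big(w_1\cos z+w_2\sin z,\ (w_1\cos z+w_2\sin z)^p\big).
\]
This model satisfies (A) and (R), so $T_n\to\chi^2_2$ in law for each fixed $\Gamma$.

\paragraph{Corollary 2.}
{\it Let $w^0=0$ and $\Sigma_n=\operatorname{diag}(1,n^{-p})$. For every critical value $c$,
\[
\lim_{p\to\infty}\liminf_{n\to\infty}P(T_n>c)=1 .
\]}

\paragraph{Proof:}
If $\sqrt n\,\Sigma_n^{-1}F_w$ stays bounded, then $|w|=o(1/n)$, so its first component tends to $0$. The sets $\sqrt n\,\Sigma_n^{-1}F_\W$ therefore converge to the cone
\[
\{(0,\rho\cos^p(\cdot-\theta)):\rho\ge0,\ \theta\in\R\}.
\]
By (6) in the appendix, $T_n$ converges in law to $\max_\theta(X_\theta)_+^2$, where $X$ is a stationary centred Gaussian process of variance $1$. We have $|\cos z\cos(z-\theta)|\le(1+|\cos\theta|)/2$, and $\|\cos^p\|^2$ is of order $p^{-1/2}$. So the correlation of $X$ at any lag $\theta\notin\pi\mathbb Z$ tends to $0$ as $p\to\infty$. Taking arbitrarily many points of $[0,\pi)$ shows that the maximum tends to infinity in probability. $\blacksquare$

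\head{4. CONCLUSION}

The two advantages of the log-determinant cost behave differently when the covariance degenerates. Its agreement with generalised least squares holds in every model satisfying (A). In identifiable regular models, its chi-square calibration is uniform exactly under (D). Minimal tanh perceptrons satisfy (D) under the input assumptions of Section 3.1, so at these networks the usual tests on the weights keep their asymptotic level however strongly the outputs are correlated.

The dimensions are fixed throughout, and no rate of convergence is claimed. The necessity of (D) uses uniformity in $w^0$ as well as in $\Gamma$. For the normality of the estimator, we have shown only that the condition of Theorem 4-2 is sufficient.

\head{5. APPENDIX}

\paragraph{Proof of theorem 1.}
For $\theta=(v,w,w')$ in the compact set $\Theta=\{|v|=1\}\times\W\times\W$, let $g_\theta=v^T(F_{w'}-F_w)$. We first control these functions after normalisation. Normalised differences are a standard tool under loss of identifiability (Rynkiewicz (2013)), and the use of the ideal generated by an analytic model is familiar from Watanabe (2009).

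\paragraph{Lemma 1.}
{\it Each point of $\Theta$ is the centre of a closed ball on which $g_\theta$ belongs to the span of finitely many linearly independent elements $u_1(\theta),\dots,u_N(\theta)$ of $\HH$. On this ball the $u_j(\theta,z)$ are analytic in $\theta$, and they and their gradients have a square integrable envelope.}

\paragraph{Proof:}
Move the point to the origin. Let $H_r$ be the Hilbert space of real power series with $\sum_\alpha c_\alpha^2r^{2|\alpha|}<\infty$. By Cauchy's estimates, $g\in H_r\otimes\HH$ for some $r>0$.

The convergent power series form a Noetherian local ring, with maximal ideal $\mathfrak m$. Let $J$ be the ideal generated by the series $\langle g,e\rangle$, $e\in\HH$. Choose among them a minimal generating set $a_j=\langle g,e_j\rangle$, $1\le j\le N$. Krull's theorem gives $J=\bigcap_k(J+\mathfrak m^k)$. Membership of $J+\mathfrak m^k$ is a linear condition on finitely many coefficients, so $J\cap H_r$ is closed in $H_r$.

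For $k\ge1$ consider the Hilbert space
\[
\Big\{(f,q_1,\dots,q_N)\in H_r\times H_{r/k}^N:\ f=\sum_ja_jq_j\Big\}.
\]
The projections of these spaces on the first factor cover $J\cap H_r$. By the theorems of Baire and of the open mapping, one projection is onto. It has a bounded linear right inverse, since the spaces are Hilbert spaces. Apply this inverse to each coordinate of $g$ in an orthonormal basis of $\HH$. We obtain $g=\sum_ja_ju_j$ with $u_j\in H_{r/k}\otimes\HH$. On a smaller ball, $u_j(\cdot,z)$ and its gradient are bounded by a constant times $\|u_j(\cdot,z)\|_{H_{r/k}}$, which is square integrable.

Finally, $\sum_ja_j(\langle u_j,e_i\rangle-\delta_{ij})=0$ for each $i$. By minimality, no coefficient of this relation is a unit. Hence $\langle u_j(0),e_i\rangle=\delta_{ij}$, and the $u_j(\theta)$ are independent near $0$. $\blacksquare$

\vskip 2mm
Cover $\Theta$ by the interiors of finitely many such balls. Let $\mathcal U$ be the union of all the spans of $u_1(\theta),\dots,u_N(\theta)$ as $\theta$ runs through these balls, and let $\X=\mathcal U^d$. Then $\X$ is a closed cone whose unit ball $\X_1$ is compact. It contains $A(F_{w'}-F_w)$ for every $d\times d$ matrix $A$ and all $w,w'\in\W$. By continuity in the parameters and separability, all representations of the elements of $\mathcal U$ agree outside a single null set of values of $z$.

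The unit ball of $\mathcal U$ is contained in a finite union of Lipschitz parametric classes with square integrable envelopes. By Examples 19.7 and 19.8 of van der Vaart (1998), the process
\[
G_n(x)=n^{-1/2}\sum_{t=1}^n\eta_t^Tx(Z_t)
\]
converges in law in $C(\X_1)$ to $G$, and the squares of the functions in this unit ball satisfy a uniform law of large numbers. Write $P_n$ for empirical means and $C_n=P_n\eta\eta^T$. Then
\[
\zeta_n=\sup_{\X_1}|G_n|=O_P(1),\qquad
\rho_n=|C_n-I_d|+\sup_{u\in\mathcal U,\,\|u\|\le1}\big|P_nu^2-\|u\|^2\big|=o_P(1).
\]
We work on the event where $\rho_n\le1/2$ and $16d\zeta_n^2\le n$, and put $\delta_n=\infty$ outside it.

For $w\in\W$ let $x=\sqrt n\,\Sigma^{-1}(F_w-F_{w^0})$. Then $\Sigma^{-1}\Gamma_n(w)\Sigma^{-T}=C_n+Q/n$, where, for $|v|=1$,
\[
v^TQv=P_n(v^Tx)^2-2G_n(vv^Tx)\ \ge\ \tfrac14\|v^Tx\|^2-4\zeta_n^2 .
\]
Here we used that $v^Tx\in\mathcal U$. So the eigenvalues $\lambda_i$ of $C_n^{-1}Q$ are at least $-8\zeta_n^2$, and the largest is at least $\|x\|^2/(6d)-8\zeta_n^2$. Consider the three quantities
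\[
\begin{gathered}
n\big(U_n(w)-U_n(w^0)\big)=n\sum_i\log(1+\lambda_i/n),\\
n\big(V_n(w)-V_n(w^0)\big)=\tr Q,\qquad \|x\|^2-2G_n(x).
\end{gathered}\tag{4}
\]
If the first is not positive, then $\log(1+\lambda_{\max}/n)\le16d\zeta_n^2/n$, whence $\lambda_{\max}\le32d\zeta_n^2$. Consequently there is a constant $c_d$, depending only on $d$, such that all three are positive when $\|x\|>c_d\zeta_n$.

When $\|x\|\le c_d\zeta_n$, we have $|Q|=O(\zeta_n^2)$. Expanding the logarithm shows that the three quantities then differ by $O(\rho_n\zeta_n^2+\zeta_n^4/n)$, with constants depending only on $d$. All three vanish at $w^0$, so part 1 follows. We also obtain, for every compact $\W'\subset\W$ containing $w^0$,
\[
n\Big(U_n(w^0)-\min_{\W'}U_n\Big)=\Phi_S(G_n)+o_P(1),\qquad S=\sqrt n\,\Sigma^{-1}(F_{\W'}-F_{w^0}), \tag{5}
\]
with a bound on the remainder that does not depend on $w^0$, $\Sigma$ or $\W'$.

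For closed subsets of $\X$ containing $0$, write $S_k\to S$ if every point of $S$ is a limit of points $x_k\in S_k$, and every cluster point of a sequence $x_k\in S_k$ lies in $S$. The closed balls of $\X$ are compact, so every sequence of such sets has a convergent subsequence.

If $\gamma$ is continuous and homogeneous, the supremum $\Phi_S(\gamma)$ is attained in the ball of radius $2\sup_{\X_1}|\gamma|$. Hence $\Phi_S(\gamma)$ is jointly continuous in $(S,\gamma)$. The extended continuous mapping theorem gives
\[
S_k\to S,\ n_k\to\infty\quad\Longrightarrow\quad
\Phi_{S_k}(G_{n_k})\stackrel{\mathcal D}{\to}\Phi_S(G)\ \text{ and }\ \Phi_{S_k}(G)\stackrel{a.s.}{\to}\Phi_S(G). \tag{6}
\]
This holds jointly for several sequences of sets.

For part 2, take any sequence $(n_k,w^0_k,\Sigma_k)$ with $n_k\to\infty$. Extract a subsequence along which the sets $S_k$ in (5), with $\W'=\W$, converge to some $S$. Since $C_n\to I_d$ almost surely, we also have $C_{n_k}^{-1/2}S_k\to S$ almost surely. The matrices $\Gamma^{-1/2}$ and $\Gamma_n(w^0)^{-1/2}$ equal $\Sigma^{-1}$ and $C_n^{-1/2}\Sigma^{-1}$ up to orthogonal factors on the left, and these factors preserve the law of $G$. So the three laws in the statement all converge to that of $\Phi_S(G)$. Tightness follows from $0\le\Phi_S(G)\le\sup_{\X_1}G^2$. $\blacksquare$

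\paragraph{Proof of theorem 2.}
We may assume $0\in S$. Let $\varpi_K$ be the volume of the unit ball of $\R^K$. A Radon measure $\mu$ on $\R^N$ whose support contains $0$ is {\it $K$-uniform} if $\mu(B(s,r))=\varpi_Kr^K$ for all $r>0$ and all $s$ in its support. It is {\it flat} if it is Lebesgue measure on a $K$-dimensional subspace. We use the following theorem of Preiss (1987); see also De Lellis (2008), Chapters 6--9.

\begin{quote}
If $\mu$ is $K$-uniform, the measures $\mu^R=R^{-K}\mu(R\,\cdot)$ converge vaguely, as $R\to\infty$, to a $K$-uniform measure $\nu$. If $\nu$ is flat, then $\mu$ is flat.
\end{quote}

Uniform measures need not be flat (Kowalski and Preiss (1987)). We therefore use the chi-square law twice, first to build $\mu$ and then to show that $\nu$ is flat.

\subparagraph{An identity.}
Let $u(y)=\dist^2(y,S)$. Taking Laplace transforms, with $2\sigma^2=1/(a+c)$, shows that (2) is equivalent to
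\[
\int_{\R^N}e^{-a|y-s|^2-cu(y)}dy=\Big(\frac\pi a\Big)^{K/2}\Big(\frac{\pi}{a+c}\Big)^{(N-K)/2} \tag{7}
\]
for all $s\in S$, $a>0$ and $c>-a$. Taking $2\sigma^2=1/a$ instead shows that the second hypothesis is also equivalent to (7). So we may assume (2). This hypothesis is unchanged when $S$ is embedded in a larger space, so we may also assume $N>K$.

\subparagraph{The uniform measure.}
Let $\mu_c(dy)=(c/\pi)^{(N-K)/2}e^{-cu(y)}dy$. By (7), these measures are locally bounded as $c\to\infty$, so a subsequence converges vaguely to some $\mu$. Their densities tend to $0$ locally uniformly outside $S$, so $\mu$ is carried by $S$. Identity (7) with $a/2$ controls the tails of the integral with $a$, and we may pass to the limit:
\[
\int e^{-a|y-s|^2}\mu(dy)=(\pi/a)^{K/2}\qquad(s\in S,\ a>0).
\]
By uniqueness of Laplace transforms, $\mu(B(s,r))=\varpi_Kr^K$. Thus $\mu$ is $K$-uniform with support $S$.

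\subparagraph{Flatness at infinity.}
The limit $\nu$ is invariant under the rescalings, so its support $\mathcal C$ is a closed cone. Every ball of radius $r$ centred on $S/R$ has $\mu^R$-mass $\varpi_Kr^K$, so vague convergence implies $S/R\to\mathcal C$.

Identify $y\in\R^N$ with the linear form $\langle y,\cdot\rangle$, and let $\xi$ be a standard Gaussian vector. Hypothesis (2) with $s=0$ and $\sigma=R$ says that $\Phi_{S/R}(\xi)\sim\chi^2_K$. Letting $R\to\infty$ gives $\Phi_{\mathcal C}(\xi)\sim\chi^2_K$.

Let $\mathcal E$ be the linear span of $\mathcal C$, let $N'$ be its dimension, and let
\[
b=\int ye^{-|y|^2}\nu(dy)\in\mathcal E .
\]
For $s\in\mathcal C$, uniformity shows that $\int e^{-|y-ts|^2}\nu(dy)$ is constant in $t\ge0$. Its derivative at $0$ is $2\langle b,s\rangle$, so $b=0$. Therefore each non-zero $y\in\mathcal E$ has a positive inner product with some point of $\mathcal C$. By homogeneity and compactness, there is a $c_0>0$ such that
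\[
c_0|\xi_{\mathcal E}|^2\le\Phi_{\mathcal C}(\xi)=|\xi_{\mathcal E}|^2-\dist^2(\xi_{\mathcal E},\mathcal C),
\]
where $\xi_{\mathcal E}$ is the projection of $\xi$ on $\mathcal E$.

The inequality gives $P(\chi^2_K\le x)=O(x^{N'/2})$ as $x\to0$, so $N'\le K$. Taking expectations in the equality gives $K=N'-E\dist^2(\xi_{\mathcal E},\mathcal C)$. Hence $N'=K$ and $\mathcal C=\mathcal E$. A $K$-uniform measure whose support is a $K$-dimensional subspace is Lebesgue measure on it. So $\nu$ is flat, and by Preiss' theorem $S$ is a subspace of dimension $K$. $\blacksquare$

\paragraph{Proof of theorem 3.}
Call $S$ a {\it limit set} if
\[
S=\lim_k A_k(F_\W-F_{w_k}),\qquad\text{with }|A_k^{-1}|\to0\text{ and }w_k\to w^*\in\OO .
\]
By compactness and (R)-1,
\[
\text{if }A_k(F_{w_k'}-F_{w_k})\text{ is bounded, then }w_k'\to w^*. \tag{8}
\]
Let (F) be the statement that every limit set is a linear subspace of dimension $K$. We prove that (i) is equivalent to (F), and that (iii) $\Rightarrow$ (ii) $\Rightarrow$ (F) $\Rightarrow$ (iii).

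For (iii) $\Rightarrow$ (ii), square (3) and sum over the rows $v^T$ of $\Gamma^{-1/2}$. Then use $|h|\le C'\|\dot F_wh\|\le C'\|\Gamma^{-1/2}\dot F_wh\|$. The other implications are the next three lemmas.

\paragraph{Lemma 2.} {\it Statements (i) and (F) are equivalent.}

\paragraph{Proof:}
If $n_k\to\infty$ and $|\Sigma_k|\le1$, then $A_k=\sqrt{n_k}\,\Sigma_k^{-1}$ satisfies $|A_k^{-1}|\to0$. Conversely, every such sequence $A_k$ has this form with $n_k=\lfloor|A_k^{-1}|^{-2}\rfloor$. By (5), (6) and extraction of subsequences, (i) holds if and only if $\Phi_S(G)\sim\chi^2_K$ for every limit set $S$. This is clearly true under (F).

Now assume (i) and let $S$ be a limit set. We first check that it lies in a finite-dimensional space. Along a subsequence, the normalised rows $v_{k,i}^T$ of $A_k$ converge to some $v_i^T$. Take a bounded sequence $A_k(F_{w_k'}-F_{w_k})$. By (8) and Lemma 1, its $i$th component is a combination, with bounded coefficients, of the $u_j(v_{k,i},w_k,w_k')$ from one fixed ball. Hence $S$ lies in the product over $i$ of the spans of the $u_j(v_i,w^*,w^*)$. On this finite-dimensional space, $G$ is a standard Gaussian vector.

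Let $s=\lim A_k(F_{w_k'}-F_{w_k})\in S$ and $\sigma>0$. By (8), the set
\[
(S-s)/\sigma=\lim\sigma^{-1}A_k(F_\W-F_{w_k'})
\]
is again a limit set. So $\Phi_{(S-s)/\sigma}(G)\sim\chi^2_K$, which is hypothesis (2). Theorem 2 gives (F). $\blacksquare$

\paragraph{Lemma 3.} {\it Statement (ii) implies (F).}

\paragraph{Proof:}
Take sequences defining a limit set $S$, and a closed ball in $\OO$ centred at $w^*$. Write $A=A_k$ and $\lambda=1/|A^{-1}|$, so that $\lambda\to\infty$. For $0\le\tau\le1$, choose $A_\tau$ with
\[
A_\tau^TA_\tau=(1-\tau)\lambda^2I_d+\tau A^TA .
\]
This matrix lies between $\lambda^2I_d$ and $A^TA$. Give the ball the Riemannian metric $h\mapsto\|A_\tau\dot F_wh\|$. A curve of bounded length from $w_k$ stays within Euclidean distance $O(1/\lambda)$ of $w_k$. So, for any fixed $L$ and large $k$, geodesics from $w_k$ extend to length $L$, and points at distance at most $L$ are reached by minimising geodesics.

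The image of a unit speed geodesic under $w\mapsto A_\tau(F_w-F_{w_k})$ has normal acceleration, whose norm is at most $C/\lambda$ by (ii). Hence
\[
\text{at time }\ell\text{, this image is within }C\ell^2/\lambda\text{ of }\ell\text{ times its initial velocity.} \tag{9}
\]
Take $\tau=1$. Then bounded points of $\mathcal T_k=A\dot F_{w_k}\R^K$ are within $O(1/\lambda)$ of $A(F_\W-F_{w_k})$.

Conversely, suppose that $\|A(F_{w'}-F_{w_k})\|\le R$. Let $\ell(\tau)$ be the Riemannian distance from $w_k$ to $w'$; it is continuous in $\tau$. By (8) and (R)-2, $|w'-w_k|=O(R/\lambda)$, so $\ell(0)\le C'R$. Fix $L>\max(C',1)R$. If $\ell(\tau)=L$ for some $\tau$, then (9) gives
\[
R\ge\|A_\tau(F_{w'}-F_{w_k})\|\ge L-CL^2/\lambda,
\]
which is false for large $k$. So $\ell(1)<L$, and (9) places $A(F_{w'}-F_{w_k})$ within $O(1/\lambda)$ of $\mathcal T_k$.

Orthonormal bases of $\mathcal T_k$ lie in the compact set $\X_1$, so they converge along a subsequence. The two approximations show that their limit spans $S$. $\blacksquare$

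\paragraph{Lemma 4.} {\it Statement (F) implies (iii).}

\paragraph{Proof:}
It suffices to treat a closed ball $\W_0\subset\OO$. For invertible $A$, $w\in\W_0$ and $|h|=1$, put
\[
\psi(A,w,h)=\min_{h'}\frac{\|A(\ddot F_w[h,h]-\dot F_wh')\|}{\|A\dot F_wh\|}.
\]
We first show that $\psi$ is bounded. Suppose that it is not.

\subparagraph{Reduction to a curve.}
We may normalise $\tr(A^TA)=1$. By the Gram determinant formula, $\psi^2$ is a ratio of functions that are analytic near the closure of its domain. So
\[
\{(A,w,h,\epsilon):\ \det A\ne0,\ \epsilon>0,\ \epsilon\psi^2\ge1\}
\]
is semianalytic, and its closure contains a point with $\epsilon=0$. The curve selection lemma (\L ojasiewicz (1965)) states that a point in the closure of a semianalytic set is the value at $t=0$ of an analytic curve lying in the set for small $t>0$. We obtain an analytic curve $(A(t),w(t),h(t))$, with $A(t)$ invertible for $t>0$, along which $\psi\to\infty$ as $t\downarrow0$.

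\subparagraph{A normal form.}
We use analytic coordinates $w=\phi(t,x)$ with $\phi(t,0)=w(t)$ and $\partial_x\phi(0,0)$ invertible. Put
\[
M(t,x)=A(t)\big(F_{\phi(t,x)}-F_{w(t)}\big).
\]
We claim that, for each $j=0,\dots,K$, the coordinates can be chosen so that, near $(0,0)$,
\[
M(t,x)=\sum_{i\le j}t^{m_i}x_if_i(t,x)+t^{m_j}M_j(t,y),\qquad y=(x_{j+1},\dots,x_K). \tag{10}
\]
Here $0=m_0\le m_1\le\dots\le m_j$ are integers, the $f_i$ and $M_j$ are analytic with values in $\HH^d$, and $M_j(t,0)=0$. Moreover, there are fixed vectors $e_1,\dots,e_j$ such that, identically,
\[
\langle f_i,e_i\rangle=1,\qquad\langle f_l,e_i\rangle=0\ \ (l>i),\qquad\langle M_j,e_i\rangle=0. \tag{11}
\]
For $j=0$ take $\phi=w(t)+x$. Suppose that the claim holds for some $j<K$. The function $M_j$ is not identically zero, because $M(t,\cdot)$ is an immersion for $t>0$. Write $t^{m_j}M_j=t^m\tilde M$, with $m\ge m_j$ and $\tilde M(0,\cdot)\not\equiv0$. Then
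\[
\tilde M(0,y)=P(y)+O(|y|^{p+1}),
\]
where $P\not\equiv0$ is a homogeneous polynomial of some degree $p\ge1$.

We show that (F) excludes $p\ge2$. Suppose $p\ge2$, let $r\downarrow0$, put $t=r^{p+1}$, and choose $B_r$ with
\[
B_r^TB_r=r^{-2p}t^{-2m}A(t)^TA(t)+r^{-2}I_d .
\]
Then $|B_r^{-1}|\le r$. The vectors $B_r(F_{\phi(t,x)}-F_{w(t)})$ have the same inner products as the pairs
\[
\Big(r^{-p}t^{-m}M(t,x),\ \ r^{-1}\big(F_{\phi(t,x)}-F_{w(t)}\big)\Big).
\]
For $x=(0,ry)$, the pair tends to $(P(y),\Lambda y)$, where $\Lambda=\dot F_{w(0)}\partial_y\phi(0,0)$ is injective. For $i\le j$, take $x_i=r^pt^{m-m_i}$ and the other coordinates zero. Then $|x|=o(r)$, and the pair tends to $(f_i(0,0),0)$.

Comparing $y$ with $2y$ shows that the span of these limits contains $(P(y),0)$, and hence $(0,\Lambda y)$. By (11), the $f_i(0,0)$ and a non-zero value of $P$ are linearly independent. So the span has dimension at least $j+1+(K-j)=K+1$. Passing to a subsequence and using convergence of Gram matrices, we find a limit set that contains $K+1$ independent vectors. This contradicts (F).

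Hence $p=1$. Choose $e_{j+1}$ such that $\langle P,e_{j+1}\rangle\not\equiv0$. By the inverse function theorem, we can change the variables $y$, analytically in $(t,y)$ and fixing $y=0$, so that $x_{j+1}=\langle\tilde M,e_{j+1}\rangle$. Let $M_{j+1}$ be the restriction of $\tilde M$ to $x_{j+1}=0$. Write $\tilde M=x_{j+1}f_{j+1}+M_{j+1}$ and set $m_{j+1}=m$. Then (10) and (11) hold for $j+1$, which proves the claim.

For $j=K$ we have $M=\sum_it^{m_i}x_if_i$, with independent $f_i(0,0)$. At $x=0$,
\[
\partial_xM\,\xi=\sum_it^{m_i}\xi_if_i(t,0),\qquad
\partial_x^2M[\xi,\xi]=2\sum_it^{m_i}\xi_i\,\partial_xf_i(t,0)\xi .
\]
So $\|\partial_x^2M[\xi,\xi]\|\le C|\xi|\,\|\partial_xM\,\xi\|$ for all small $t$. Choose $\xi$ with $\partial_x\phi(t,0)\xi=h(t)$; it stays bounded. By the chain rule, $\partial_xM\,\xi=A\dot F_wh$, and $\partial_x^2M[\xi,\xi]$ differs from $A\ddot F_w[h,h]$ by an element of $A\dot F_w\R^K$. Thus $\psi$ is bounded along the curve, a contradiction.

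\subparagraph{One correction for all outputs.}
We now know that $\psi\le C$. Fix $w$ and $|h|=1$. Let $R(h')$ and $R_0$ be the second moment matrices of $(\ddot F_w[h,h]-\dot F_wh')(Z)$ and $(\dot F_wh)(Z)$. For every positive definite $\Omega=A^TA$,
\[
\inf_{h'}\tr\big(\Omega(R(h')-C^2R_0)\big)\le0 .
\]
Replacing $\Omega$ by $\Omega+\epsilon I_d$ extends this to semidefinite $\Omega$. The trace is convex in $h'$ and linear in $\Omega$. Apply the minimax theorem (Sion (1958)) on the compact convex set of positive semidefinite matrices of trace one. It gives
\[
\inf_{h'}\lambda_{\max}\big(R(h')-C^2R_0\big)\le0 .
\]
By (R)-2, this eigenvalue tends to infinity with $|h'|$, so the infimum is attained. A minimiser satisfies (3), and general $h$ follows by homogeneity. This proves Lemma 4 and Theorem 3. $\blacksquare$

\paragraph{Proof of theorem 4.}
{\it Part 1.} Take any sequence of sample sizes tending to infinity, of matrices with $|\Sigma|\le1$, and of true parameters in a compact subset of $\OO_1$. Along a subsequence, the sets in (5) converge to $S_0$ for the submodel and to $S_1$ for the full model. We have $S_0\subset S_1$, and $S_1$ is a subspace of dimension $K$ by (F). By (5) and (6),
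\[
T_n^0\stackrel{\mathcal D}{\to}\Phi_{S_1}(G)-\Phi_{S_0}(G)=\dist^2(\xi,S_0),
\]
where $\xi$ is standard Gaussian in $S_1$. If the submodel satisfies (D), then $S_0$ is a subspace of dimension $q$, and the limit is $\chi^2_{K-q}$.

Conversely, suppose that the limit is always $\chi^2_{K-q}$. Every limit set of the submodel occurs as such an $S_0$. As in Lemma 2, the pair $((S_0-s)/\sigma,S_1)$ also occurs, for every $s\in S_0$ and $\sigma>0$. The second form of Theorem 2, applied in $S_1$, shows that $S_0$ is a subspace of dimension $q$. Lemma 4 then gives (D) for the submodel.

{\it Part 2.} For small $h$, let $f(\tau)=v^T\dot F_{w^0+\tau h}h$, $0\le\tau\le1$. The hypothesis gives $\|f'(\tau)\|\le C|h|\,\|f(\tau)\|$. By Gronwall's lemma, $\|f(\tau)-f(0)\|\le(e^{C|h|}-1)\|f(0)\|$. Integrate in $\tau$ and sum the squares over the rows $v^T$ of $A=\sqrt n\,\Sigma^{-1}$:
\[
\big\|A(F_{w^0+h}-F_{w^0})-A\dot F_{w^0}h\big\|\le\big(e^{C|h|}-1\big)\|A\dot F_{w^0}h\|. \tag{12}
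\]
Put $x=A(F_{w^0+h}-F_{w^0})$ and $y=(nI(w^0,\Gamma))^{1/2}h$. Then $A\dot F_{w^0}h=\sum_iy_i\varphi_i$, where $\varphi_1,\dots,\varphi_K\in\X_1$ are orthonormal. By compactness of $\X_1$, the vector $\Delta_n=(G_n(\varphi_i))_{i\le K}$ converges uniformly to $\mathcal N(0,I_K)$.

By (8), (R)-2 and (12), $x$ is bounded if and only if $y$ is bounded, and in that case $h\to0$. So (12) and the asymptotic equicontinuity of $G_n$ give, uniformly for bounded $y$,
\[
\|x\|^2-2G_n(x)=|y-\Delta_n|^2-|\Delta_n|^2+o_P(1).
\]
By the comparison of the quantities in (4), both $\hat W_n$ and $W_n^*$ have $\|x\|=O_P(1)$ and minimise the left side up to $o_P(1)$. Each of them therefore has $y=\Delta_n+o_P(1)$. $\blacksquare$

\head{BIBLIOGRAPHY}

\bib Andrews, D. W. K. and Guggenberger, P. (2019). Identification- and singularity-robust inference for moment condition models. {\it Quantitative Economics}, {\bf 10}, 1703--1746.

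\bib Andrews, I. and Mikusheva, A. (2016). A geometric approach to nonlinear econometric models. {\it Econometrica}, {\bf 84}, 1249--1264.

\bib Bates, D. M. and Watts, D. G. (1980). Relative curvature measures of nonlinearity. {\it Journal of the Royal Statistical Society B}, {\bf 42}, 1--25.

\bib Beale, E. M. L. (1960). Confidence regions in non-linear estimation. {\it Journal of the Royal Statistical Society B}, {\bf 22}, 41--88.

\bib Box, G. E. P. and Draper, N. R. (1965). The Bayesian estimation of common parameters from several responses. {\it Biometrika}, {\bf 52}, 355--365.

\bib Box, G. E. P., Hunter, W. G., MacGregor, J. F. and Erjavec, J. (1973). Some problems associated with the analysis of multiresponse data. {\it Technometrics}, {\bf 15}, 33--51.

\bib Chernoff, H. (1954). On the distribution of the likelihood ratio. {\it Annals of Mathematical Statistics}, {\bf 25}, 573--578.

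\bib De Lellis, C. (2008). {\it Rectifiable sets, densities and tangent measures}. Z\"urich: European Mathematical Society.

\bib Drton, M. (2009). Likelihood ratio tests and singularities. {\it Annals of Statistics}, {\bf 37}, 979--1012.

\bib Ekvall, K. O. and Bottai, M. (2021). Confidence regions near singular information and boundary points with applications to mixed models. arXiv:2103.10236.

\bib Fukumizu, K. (1996). A regularity condition of the information matrix of a multilayer perceptron network. {\it Neural Networks}, {\bf 9}, 871--879.

\bib Gallant, A. R. (1987). {\it Nonlinear statistical models}. New York: Wiley.

\bib Kowalski, O. and Preiss, D. (1987). Besicovitch-type properties of measures and submanifolds. {\it Journal f\"ur die reine und angewandte Mathematik}, {\bf 379}, 115--151.

\bib \L ojasiewicz, S. (1965). {\it Ensembles semi-analytiques}. Bures-sur-Yvette: IHES.

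\bib Preiss, D. (1987). Geometry of measures in $\R^n$: distribution, rectifiability, and densities. {\it Annals of Mathematics}, {\bf 125}, 537--643.

\bib Rynkiewicz, J. (2008). Estimation and test for multidimensional regression models. arXiv:0802.2676.

\bib Rynkiewicz, J. (2013). Asymptotics for regression models under loss of identifiability. arXiv:1309.3912.

\bib Sion, M. (1958). On general minimax theorems. {\it Pacific Journal of Mathematics}, {\bf 8}, 171--176.

\bib van der Vaart, A. W. (1998). {\it Asymptotic statistics}. Cambridge: Cambridge University Press.

\bib Watanabe, S. (2009). {\it Algebraic geometry and statistical learning theory}. Cambridge: Cambridge University Press.

\end{document}
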